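# Model-Free Robust Average-Reward Reinforcement Learning at the Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust reinforcement learning under the average-reward criterion with a generative model. For KL and $\chi^2$ uncertainty sets, the best known model-free guarantee is $\tilde{\mathcal O}(SA\mathcal H^2\varepsilon^{-2-o(1)})$ samples under irreducibility, and removing the $o(1)$ was left open. We remove it and also sharpen the dependence on the span. Our algorithm, **Robust Gain Search (RGS)**, stores $\tilde{\mathcal O}(SA)$ numbers. It assumes only that the robust Bellman equation has a solution, whose span $H\le\mathcal H$ need not be known. For $\chi^2$ sets of any radius $\rho$, it finds an $\varepsilon$-optimal policy with
$$\tilde{\mathcal O}\left(\frac{SA\,(H+\rho H^2)}{\varepsilon^2}\right)$$
samples, for every $\varepsilon\in(0,1]$ and with no other dependence on the nominal kernel. We prove a matching lower bound for all algorithms, including model-based ones. For KL sets, the same upper bound holds with $\rho+\rho^2/p_\wedge$ in place of $\rho$, where $p_\wedge$ bounds the positive transition probabilities from below. This is optimal up to logarithms when $\rho\le 1/(2H)$, $p_\wedge\le1/(4H)$ and $\varepsilon$ is small.

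## 1 Introduction

A policy trained in a simulator is usually deployed under somewhat different dynamics. Robust reinforcement learning (RL) accounts for this by optimizing the worst case over a set of transition kernels around the simulated one (Iyengar, 2005; Nilim & El Ghaoui, 2005). For systems that run indefinitely, the natural objective is the worst-case average reward. Learning under this objective is difficult because the Bellman operator is neither a contraction nor linear in the sampled kernel.

Roch et al. (2026) gave a model-free method for KL and $\chi^2$ sets that combines Halpern iteration with a high-order multilevel estimator. Their bound is $\tilde{\mathcal O}(SA\mathcal H^2\varepsilon^{-2-o(1)})$, and they ask whether the $o(1)$ can be eliminated. The model-based method of Lu et al. (2026) has rate $\varepsilon^{-2}$, but its policy guarantee is $\tilde{\mathcal O}(SAH^2p_\wedge^{-2}\varepsilon^{-2})$. Sharp rates are known in two neighboring settings: total variation sets with a stored model (Yang et al., 2026), and model-free learning without robustness (Chen et al., 2026). We make three contributions.

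**An algorithm for a variance-dependent oracle.** RGS works with any rectangular uncertainty set, given an oracle whose error may grow with the variance of the value increments. It builds on the non-robust scheme of Chen et al. (2026). The new step is a correction that absorbs this variance under all kernels in the uncertainty set at once.

**Tracking dual moments in small memory.** We construct the oracle for KL and $\chi^2$ sets without multilevel debiasing. We estimate the expectation inside the dual objective for all dual variables simultaneously, and compress the resulting function to polylogarithmically many numbers.

**Minimax sample complexity.** For $\chi^2$ sets we obtain the rate $\tilde\Theta(SA(H+\rho H^2)\varepsilon^{-2})$. For KL sets we obtain $\tilde{\mathcal O}(SA(H+\rho H^2+\rho^2H^2/p_\wedge)\varepsilon^{-2})$. To our knowledge, both bounds improve on all earlier span-based guarantees for these sets, whether model-free or model-based.

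## 2 Preliminaries and Problem Formulation

**Robust average-reward MDPs (RAMDPs).** There are $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$, and an unknown nominal kernel $(\mathsf P^a_s)$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P^a_s$, where each $\mathcal P^a_s$ is a compact set of distributions containing $\mathsf P^a_s$. Write $qv=\sum_{s'}q(s')v(s')$ and $\sigma_{s,a}(v)=\min_{q\in\mathcal P^a_s}qv$. The robust gain of a stationary policy is
$$g^\pi_{\mathcal P}(s)=\inf_{\mathsf Q\in\mathcal P}\ \liminf_{n\to\infty}\ \mathbb E_{\pi,\mathsf Q}\Big[\frac1n\sum_{t<n}r_t\ \Big|\ S_0=s\Big].$$

**Uncertainty sets.** Our main examples are $\mathcal P^a_s=\{q\ll\mathsf P^a_s: D(q\|\mathsf P^a_s)\le\rho\}$, where $\rho\ge0$ is known and $D$ is either $\mathrm{KL}(q\|p)=\sum q\log(q/p)$ or $\chi^2(q\|p)=\sum(q-p)^2/p$.

For a general set, let $\kappa$ be a known number such that
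$$\sum_{s'}\big(\sqrt{q(s')}-\sqrt{q'(s')}\big)^2\le\kappa\qquad\text{for all }(s,a)\text{ and }q,q'\in\mathcal P^a_s. \tag{1}$$
The value $\kappa=2$ always works. For both divergence balls we can take $\kappa=\min\{2,4\rho\}$, since $\sum(\sqrt q-\sqrt p)^2\le\mathrm{KL}\le\chi^2$.

**Problem formulation.** The learner may draw independent samples from any $\mathsf P^a_s$. It must output an $\varepsilon$-optimal policy, meaning one whose robust gain is within $\varepsilon$ of the optimum at every state. Following Chen et al. (2026), we call it *model-free* if it stores $\tilde{\mathcal O}(SA)$ real numbers. The notation $\tilde{\mathcal O}$ hides absolute constants and powers of logarithms of $S,A,H,1/\varepsilon,1/\delta,2+\rho$ and, for KL sets only, $1/p_\wedge$.

## 3 Robust Bellman Equations of RAMDPs

Our only structural assumption is the following.

**Assumption 3.1.** There are $g^*\in\mathbb R$ and $h\in\mathbb R^S$ such that $g^*+h(s)=\max_a\{r(s,a)+\sigma_{s,a}(h)\}$ for all $s$.

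Fix any such $h$ and set $H=\max\{1,\ \max h-\min h\}$. Under irreducibility, Lemma 3.2 of Roch et al. (2026) gives a solution with $H\le\mathcal H$, where $\mathcal H$ is their robust optimal span. Lu et al. (2026) give sufficient conditions under weak communication.

RGS does not solve this equation. It looks for the two standard one-sided certificates below.

**Lemma 3.2.** Let $v\in\mathbb R^S$ and $g\in\mathbb R$.

1. If $g+v(s)\le r(s,\pi(s))+\sigma_{s,\pi(s)}(v)$ for all $s$, then $g^\pi_{\mathcal P}\ge g$.
2. If $g+v(s)\ge r(s,a)+\sigma_{s,a}(v)$ for all $(s,a)$, then $g^\pi_{\mathcal P}\le g$ for every $\pi$.

In particular, $g^*\in[0,1]$ is the optimal robust gain at every state.

## 4 Robust Gain Search (RGS)

### 4.1 Challenges and Hardness

**The cost of uniform accuracy.** Estimating the mean of a vector of span $H$ to accuracy $\varepsilon$ can take $H^2/\varepsilon^2$ samples, even when $\rho=0$. To do better, we must allow large errors where the variance is large, and show that they are small on average along trajectories.

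**A changing worst-case kernel.** Without robustness, a Bellman inequality bounds the drift of every past iterate under one kernel, and this controls the accumulated variance. With robustness, it bounds the drift of each iterate only under that iterate's own worst-case kernel. We use (1) to pass between kernels, which produces the term $\kappa H^2$.

**Memory.** The robust operator is a maximum over a dual variable. A batch of samples is used for many iterations, during which the maximizing dual variable moves. We cannot afford to keep either the samples or one estimate per dual variable. Section 5 resolves this.

### 4.2 RGS with Black-Box Estimation

Values are measured in units of $\xi=\varepsilon/52$. Let $K=2^J\ge8$. A sequence $v_0,\dots,v_{K-1}\in\mathbb R^S$ is *slow* if $v_0=0$ and $0\le v_{k-1}-v_k\le1$ entrywise.

For $1\le\ell<K$, let $u_\ell$ be the largest power of two dividing $\ell$, and let $\ell^-=\ell-u_\ell$. The *chain* of $k$ is $\mathrm{ch}(k)=\{k,k^-,(k^-)^-,\dots\}\setminus\{0\}$. For example, $\mathrm{ch}(11)=\{11,10,8\}$. A chain has at most $J$ elements, and $\sum_{\ell=1}^{K-1}u_\ell=JK/2$. Define
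$$\mathcal V_k(s,a)=\sum_{\ell\in\mathrm{ch}(k)}\frac{\mathrm{Var}_{\mathsf P^a_s}(v_{\ell^-}-v_\ell)}{u_\ell}.$$

**Assumption 4.1 (Black-box `R-TRACK` oracle).** For each $(s,a)$, the oracle is initialized with $K$ and $\beta,\delta'\in(0,1)$. It receives a slow sequence one vector at a time, and $v_k$ may depend on all earlier samples. On receiving $v_k$ it returns $U_k(s,a)$. With probability at least $1-\delta'$,
$$0\le U_k(s,a)-\sigma_{s,a}(v_k)\le 11+\beta\,\mathcal V_k(s,a)\qquad\text{for all }k. \tag{2}$$
It draws at most $N_{\rm tr}(K,\beta,\delta')$ samples in total.

RGS chooses its policy using a corrected score $\Psi_k$. With $\varphi(x)=x^2/K-x$ and all operations entrywise, set
$$\Phi_k=\sum_{\ell\in\mathrm{ch}(k)}\frac{2(v_{\ell^-}-v_\ell)^2}{u_\ell}+8\sum_{j=0}^{J-1}\varphi\big(v_{2^j\lfloor k/2^j\rfloor}\big),\qquad
\Psi_k=v_k+\frac k2+\beta\Big(\Phi_k-50\sum_{\ell=1}^ku_\ell\Big).$$
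Computing $\Psi_k$ requires only $\mathcal O(J)$ stored iterates.

**Algorithm 1: $\mathrm{TEST}(g,K,\delta')$**

1. Set $\beta=[200J(1/\xi+\kappa K)]^{-1}$, $\tilde r=(r-g)/\xi$ and $v_0=W=0$. Start a fresh oracle at each $(s,a)$.
2. For $k=0,\dots,K-2$, pass $v_k$ to the oracles, and for each $s$:
   - set $Q_k(s,a)=\tilde r(s,a)+U_k(s,a)$ and choose $a_k(s)\in\arg\max_aQ_k(s,a)$;
   - set $v_{k+1}(s)=\max\{v_k(s)-1,\ \min\{v_k(s),Q_k(s,a_k(s))\}\}$;
   - if $\Psi_{k+1}(s)>W(s)$, set $W(s)=\Psi_{k+1}(s)$ and $\pi(s)=a_k(s)$.
3. If $v_{K-1}<0$ at every state, return HIGH. Otherwise, if $W>0$ at every state, return (LOW, $\pi$). Otherwise, return UNDECIDED.

**Algorithm 2: Robust Gain Search**

1. Set $[g_-,g_+]=[0,1]$ and $K=8$, and let $\hat\pi$ be any deterministic policy.
2. While $g_+-g_->39\xi$:
   - run TEST at both points that trisect $[g_-,g_+]$, using $\delta'=\delta/(2i^2SA)$ in the $i$-th test overall;
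   - if both are UNDECIDED, double $K$;
   - otherwise take one decided point $g$. On HIGH set $g_+=g$. On (LOW, $\pi$) set $g_-=g$ and $\hat\pi=\pi$.
3. Output $\hat\pi$.

**Theorem 4.2 (RGS with a black-box oracle).** Suppose Assumptions 3.1 and 4.1 hold, and let $\varepsilon\in(0,1]$. With probability at least $1-\delta$, RGS outputs an $\varepsilon$-optimal policy after $\mathcal O(\log(2H/\varepsilon))$ tests, each with
$$K\le416H/\varepsilon,\qquad 1/\beta=\tilde{\mathcal O}\big((1+\kappa H)/\varepsilon\big).$$
In particular, if $N_{\rm tr}=\tilde{\mathcal O}(K/\beta+\Lambda K^2)$, the total number of samples is
$$\tilde{\mathcal O}\big(SA\,(H+(\kappa+\Lambda)H^2)\,\varepsilon^{-2}\big).$$

**Remark 4.3.** An `R-SAMPLE` oracle of Roch et al. (2026), with parameters $L_{\rm rs}\ge1$, $b_{\rm rs}\le1/2$ and $C_{\rm rs}$, yields an `R-TRACK` oracle. At step $\ell$, call it on $v_\ell-v_\ell(s_0)$ and $v_{\ell^-}-v_{\ell^-}(s_0)$ with budget $\tilde{\mathcal O}(L_{\rm rs}^2Ku_\ell)$. Sum the outputs over $\mathrm{ch}(k)$ and add $v_k(s_0)+2$. Hoeffding's inequality gives (2) with $N_{\rm tr}=\tilde{\mathcal O}(L_{\rm rs}^2K^2C_{\rm rs})$. Theorem 4.2 therefore recovers their black-box bound without irreducibility.

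## 5 Design of `R-TRACK`: Telescoped Dual Moments

Fix $(s,a)$ and drop it from the notation. Expectations, variances and standard deviations ($\mathrm{sd}$) are taken under $p=\mathsf P^a_s$. For $\rho>0$, we use the dual formulas of Iyengar (2005) and Duchi & Namkoong (2021):
$$\sigma^{\rm KL}(v)=\sup_{t>0}\Big\{-\frac{\log\mathbb Ee^{-tv}+\rho}{t}\Big\},\qquad
\sigma^{\chi^2}(v)=\sup_{\eta\in\mathbb R}\Big\{\eta-\sqrt{(1+\rho)\,\mathbb E(\eta-v)_+^2}\Big\}. \tag{3}$$

### 5.1 Telescoped Dual Moments

A *batch at step $\ell$* consists of $B$ groups of $n_\ell=mu_\ell$ fresh samples, where $B=\Theta(\log(K/\delta'))$ is odd and $m$ is chosen below. For a function $Y$ of the next state, $\mathrm{med}_\ell[Y]$ denotes the median of its $B$ group means. One batch at every step costs $BmJK/2$ samples in total.

We write each expectation in (3) as a telescoping sum over $\mathrm{ch}(k)$, and estimate the term of index $\ell$ from the batch at step $\ell$. This will give an estimate with
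$$|\hat\sigma_k-\sigma(v_k)|\le4+\sqrt{\beta\mathcal V_k}. \tag{4}$$
Adding an empirical bonus turns (4) into (2) (Lemma C.3).

#### 5.1.1 Comparison with prior methods

Multilevel estimators (Liu et al., 2022; Wang et al., 2024; Roch et al., 2026) apply the nonlinear map in (3) to each block of samples and then reduce the resulting bias. In Roch et al. (2026), the block size multiplies the whole sample complexity and causes the factor $\varepsilon^{-o(1)}$. We apply the nonlinear map once, after summing the increments, so no such factor arises. The price is that each increment is a function of the dual variable and must be compressed.

### 5.2 Instantiations for Uncertainty Sets

Set $\hat\sigma_0=0$. If $\rho\le K^{-2}$, both oracles use $\hat\sigma_k=\sum_{\ell\in\mathrm{ch}(k)}\mathrm{med}_\ell[v_\ell-v_{\ell^-}]$. We now describe the case $\rho>K^{-2}$. Throughout, $C$ is a sufficiently large absolute constant.

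**KL sets.** Let $p_\wedge$ be a known lower bound on the positive nominal transition probabilities. Put
$$L=2+\log(1/p_\wedge),\qquad\bar\rho=\rho+\rho^2/p_\wedge,\qquad m=\lceil CJ^2(1/\beta+L^2\bar\rho K)\rceil.$$
For $t\in\{\rho/j:1\le j\le K\}$, define
$$\hat Z_k(t)=1+\sum_{\ell\in\mathrm{ch}(k)}\mathrm{med}_\ell\big[e^{-tv_\ell}-e^{-tv_{\ell^-}}\big],\qquad
\hat G_k(t)=-\frac{\log\max\{1,\hat Z_k(t)\}+\rho}{t},$$
and let $\hat\sigma_k=\max_t\hat G_k(t)$.

The group means are stored approximately. Let $x_1,\dots,x_n$ be the values of $v_\ell$, or of $v_{\ell^-}$, on one group, and let $x_*=\min_jx_j$. For $t_0\in\{\rho,\rho/2,\dots,\rho/2^J\}$ and $t\in(t_0/2,t_0]$,
$$\frac1n\sum_je^{-tx_j}=e^{-tx_*}\sum_{d\ge0}\Big(1-\frac t{t_0}\Big)^d\mu_{t_0,d},\qquad
\mu_{t_0,d}=\frac1n\sum_je^{-t_0(x_j-x_*)}\frac{(t_0(x_j-x_*))^d}{d!}. \tag{5}$$
We keep $x_*$ and the $\mu_{t_0,d}$ with $d<d_0=\lceil\log_2(16JK^3/p_\wedge)\rceil$, and use the truncated series in place of the group mean.

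**Theorem 5.1 (KL sets).** This oracle satisfies Assumption 4.1 with $N_{\rm tr}=\tilde{\mathcal O}(K/\beta+\bar\rho K^2)$. Under Assumption 3.1, for every $\rho\ge0$ and $\varepsilon\in(0,1]$, with probability at least $1-\delta$, RGS outputs an $\varepsilon$-optimal policy using $\tilde{\mathcal O}(SA)$ memory and
$$\tilde{\mathcal O}\left(\frac{SA}{\varepsilon^2}\Big(H+\rho H^2+\frac{\rho^2H^2}{p_\wedge}\Big)\right)\ \text{samples}.$$

**$\chi^2$ sets.** The function $(\eta-x)_+^2$ is not analytic at $x=\eta$, so we need a different compression. We replace it by a surrogate that is piecewise quadratic in $\eta$, with pieces adapted to the estimated dual objective. The surrogates cancel in the telescoping sum. Put
$$c=\sqrt{1+\rho},\qquad\theta=\frac1{CJ},\qquad m=\lceil\theta^{-2}(1/\beta+\rho K)\rceil,\qquad\mathcal N=\mathbb Z\cap\Big[-K,\frac{K+1}{c-1}\Big].$$
Then $|\mathcal N|=\mathcal O(K^3)$. Let $\psi_0(\eta,x)=(\eta-x)_+^2$. Step $k\ge1$ has three parts.

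*Estimate.* Draw a temporary batch, with medians denoted $\mathrm{med}'_k$. For $\eta\in\mathcal N$, set
$$\hat M_k(\eta)=\eta_+^2+\sum_{\ell\in\mathrm{ch}(k^-)}\mathrm{med}_\ell\big[\psi_\ell(\eta,v_\ell)-\psi_{\ell^-}(\eta,v_{\ell^-})\big]+\mathrm{med}'_k\big[(\eta-v_k)_+^2-\psi_{k^-}(\eta,v_{k^-})\big], \tag{6}$$
$$\hat G_k(\eta)=\eta-c\sqrt{(\hat M_k(\eta))_++1/\rho},\qquad\hat\sigma_k=\max_{\eta\in\mathcal N}\hat G_k(\eta).$$

*Choose the surrogate.* For each integer $j\ge0$, mark the smallest and largest elements of $\{\eta\in\mathcal N:\hat\sigma_k-\hat G_k(\eta)\le2^j\}$. For $\eta\in\mathcal N$, let $d$ be the distance from $\eta$ to the nearest mark. If $\theta d<1$, set $\psi_k(\eta,x)=(\eta-x)_+^2$. Otherwise let $\lambda$ be the largest power of two not exceeding $\theta d$, let $\tau=\lambda\lfloor\eta/\lambda\rfloor$, and set
$$\psi_k(\eta,x)=(\eta-x)^2\min\{1,(\tau-x)_+/\lambda\}. \tag{7}$$

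*Store.* Draw a second batch, which defines $\mathrm{med}_k$. Each surrogate has the form $(\eta-x)^2\omega(x)$ for a weight function $\omega$. For $i\in\{k,k^-\}$ and each weight $\omega$ used by $\psi_i$, keep the group means of $\omega(v_i)$, $v_i\omega(v_i)$ and $v_i^2\omega(v_i)$. Keep the marks and discard the samples.

**Theorem 5.2 ($\chi^2$ sets).** This oracle satisfies Assumption 4.1 with $N_{\rm tr}=\tilde{\mathcal O}(K/\beta+\rho K^2)$. Under Assumption 3.1, for every $\rho\ge0$ and $\varepsilon\in(0,1]$, with probability at least $1-\delta$, RGS outputs an $\varepsilon$-optimal policy using $\tilde{\mathcal O}(SA)$ memory and
$$\tilde{\mathcal O}\left(\frac{SA\,(H+\rho H^2)}{\varepsilon^2}\right)\ \text{samples}.$$

The next result places no restriction on memory and allows adaptive sampling.

**Theorem 5.3 (Lower bounds).** There is an absolute constant $c_0>0$ with the following property. Let $S$ be even, $A\ge2$ and $H\ge4$. Suppose a learner draws at most $N$ samples and outputs an $\varepsilon$-optimal stationary policy with probability at least $0.9$ on every instance that satisfies Assumption 3.1 with span at most $H$.

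1. For $\chi^2$ sets with any $\rho\ge0$ and $\varepsilon\le c_0$, we have $N\ge c_0SA(H+\rho H^2)/\varepsilon^2$.
2. For KL sets, restrict to instances whose positive nominal probabilities are at least $p_\wedge$. If $0<\rho\le1/(2H)$, $p_\wedge\le1/(4H)$ and $\varepsilon\le c_0\rho H/\log^2(1/p_\wedge)$, then
$$N\ge\frac{c_0SA}{\varepsilon^2}\Big(H+\frac{\rho^2H^2}{p_\wedge\log^4(1/p_\wedge)}\Big).$$

**Remark 5.4.** Theorem 5.2 is thus minimax optimal up to logarithms at every radius. Theorem 5.1 is optimal up to logarithms in the range of part 2, where $\rho H^2\le H$, so its dependence on $p_\wedge$ cannot be removed. A KL ball stops growing once $\rho\ge\log(1/p_\wedge)$. Capping $\rho$ at this value makes our KL bound at most $\tilde{\mathcal O}(SAH^2p_\wedge^{-1}\varepsilon^{-2})$ at every radius.

## 6 Related Works and Comparison

### 6.1 Comparison with Prior Arts

**Table 1.** Samples sufficient for an $\varepsilon$-optimal policy, divided by $SA$ and without logarithms.

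| Work | Model-free | Structure | Set | Bound |
|---|---|---|---|---|
| Chen et al. (2025) | no | uniformly ergodic | KL, $\chi^2$ | $t_{\rm mix}^2p_\wedge^{-1}\varepsilon^{-2}$ |
| Lu et al. (2026) | no | weakly communicating, small $\rho$ | KL, $\chi^2$ | $H^2p_\wedge^{-2}\varepsilon^{-2}$ |
| Yang et al. (2026) | no | unichain | TV | $(H+\rho H^2)\varepsilon^{-2}$ |
| Chen et al. (2026) | yes | weakly communicating | none | $H\varepsilon^{-2}$ |
| Roch et al. (2026) | yes | irreducible | KL, $\chi^2$ | $\mathcal H^2\varepsilon^{-2-o(1)}$ |
| Theorem 5.1 | yes | Assumption 3.1 | KL | $(H+\rho H^2+\rho^2H^2/p_\wedge)\varepsilon^{-2}$ |
| Theorem 5.2 | yes | Assumption 3.1 | $\chi^2$ | $(H+\rho H^2)\varepsilon^{-2}$ |

The bounds of Roch et al. (2026) treat some properties of the nominal kernel as constants. Their $\chi^2$ analysis assumes a lower bound on variances, and their KL constants depend on a lower bound for the optimal dual variable. Our constants are absolute. Lu et al. (2026) also treat $S$-rectangular sets and further divergences, which we do not.

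Our outer algorithm owes the most to Chen et al. (2026). For non-robust MDPs, they use slow optimistic value iteration with dyadic snapshots, and extract a policy from the running maximum of a corrected score. We use all of these ideas, in undiscounted form. Step truncation appears earlier in Jin et al. (2024), and monotone variance-reduced iteration in Sidford et al. (2018). What we add is the correction for a whole uncertainty set (Lemmas B.1 and B.3) and the two nonlinear oracles. At $\rho=0$ we recover their sample bound.

### 6.2 Other Related Work

Wang et al. (2023) proved asymptotic convergence of model-free robust average-reward learning. Without robustness, Lee et al. (2025) obtained $\tilde{\mathcal O}(SAH^2\varepsilon^{-2})$ by Halpern iteration with doubling, and Zurek & Chen (2026) obtained the optimal leading term under Bellman sharpness. Discounted robust problems are studied by Shi et al. (2023) for TV and $\chi^2$ sets, and by Wang et al. (2026) for KL sets.

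Our lower bounds adapt the Bernoulli constructions of Azar et al. (2013) and Shi et al. (2023), with the change-of-measure argument of Auer et al. (2002). The median of means goes back to Nemirovski & Yudin (1983). The cells in (7) follow the classical Whitney decomposition.

## 7 Conclusion

Model-free robust average-reward RL under KL and $\chi^2$ uncertainty is possible at rate $\varepsilon^{-2}$, without irreducibility and without knowing the span. For $\chi^2$ sets the minimax sample complexity is $\tilde\Theta(SA(H+\rho H^2)\varepsilon^{-2})$, and $\tilde{\mathcal O}(SA)$ memory suffices to attain it.

**Limitations and Future Works.** The KL oracle needs to know $p_\wedge$, and we prove its optimality only in the range of Theorem 5.3. The lower bounds concern the class in Assumption 3.1, which is larger than the irreducible class. The running time is polynomial, but the scans over dual grids have not been optimized.

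## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Azar, M. G., Munos, R., Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning.*
- Chen, Z., Lu, C., Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Chen, Z., Wang, S., Si, N. (2025). Sample complexity of distributionally robust average-reward reinforcement learning. arXiv:2505.10007.
- Duchi, J., Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*
- Iyengar, G. (2005). Robust dynamic programming. *Math. Oper. Res.*
- Jin, Y., Karmarkar, I., Sidford, A., Wang, J. (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- Lee, J., Bravo, M., Cominetti, R. (2025). Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477.
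- Liu, Z., et al. (2022). Distributionally robust Q-learning. *ICML.*
- Lu, C., Chen, Z., Si, N. (2026). Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- Nilim, A., El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*
- Roch, Z., Atia, G., Wang, Y. (2026). Model-free robust average-reward reinforcement learning with sample complexity analysis. *ICML*; arXiv:2505.12462.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS.*
- Sidford, A., Wang, M., Wu, X., Yang, L., Ye, Y. (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
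- Wang, Y., Deng, Z., Bastian, N., Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Wang, Y., Velasquez, A., Atia, G., Prater-Bennette, A., Zou, S. (2023). Model-free robust average-reward reinforcement learning. *ICML.*
- Wang, Y., Zou, S., Wang, Y. (2024). Model-free robust reinforcement learning with sample complexity analysis. arXiv:2406.17096.
- Yang, Y., Chen, Y., Chi, Y. (2026). Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- Zurek, M., Chen, Y. (2026). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

## A Proof of Lemma 3.2

In part 1, under any kernel in $\mathcal P$ we have $\mathbb Er_t\ge g+\mathbb Ev(S_t)-\mathbb Ev(S_{t+1})$. Average over $t<n$ and let $n\to\infty$. In part 2, choose the kernel whose rows attain $\sigma_{s,a}(v)$. The reverse inequality then holds for every policy. For the last claim, apply both parts to $(g^*,h)$, using a maximizing action in part 1. ∎

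## B Analysis of RGS

### B.1 Drift under an arbitrary kernel

Fix $(s,a)$ and write $\Delta f=f-f(s)$. For any distribution $q$,
$$q[(\Delta f)^2]=q\Delta(f^2)-2f(s)\,q\Delta f. \tag{8}$$
For $q,q'\in\mathcal P^a_s$, condition (1) gives
$$|qf-q'f|\le2\sqrt{\kappa\,q[f^2]}+\kappa\|f\|_\infty,\qquad q'[f^2]\le2q[f^2]+2\kappa\|f\|_\infty^2. \tag{9}$$
The first inequality follows from $q-q'=2\sqrt q(\sqrt q-\sqrt{q'})-(\sqrt q-\sqrt{q'})^2$ and Cauchy–Schwarz. The second follows from $q'\le2q+2(\sqrt q-\sqrt{q'})^2$.

**Lemma B.1.** Let $v\in[-K,0]^S$ satisfy $\sigma_{s,a}(v)\le v(s)+1/\xi$. Then every $q\in\mathcal P^a_s$ satisfies
$$|q\Delta v|\le q\Delta\varphi(v)+4/\xi+20\kappa K.$$

*Proof.* Let $x=(q\Delta v)_+$ and $y=q[(\Delta v)^2]$. Apply (9) to $\Delta v$, with $q'$ attaining $\sigma_{s,a}(v)$. This gives
$$x\le1/\xi+2\sqrt{\kappa y}+\kappa K\le1/\xi+5\kappa K+y/(4K).$$
Since $-K\le v(s)\le0$, identity (8) gives $y\le q\Delta(v^2)+2Kx$. Hence $x\le2/\xi+10\kappa K+q\Delta(v^2)/(2K)$. Finally, $|q\Delta v|=2x-q\Delta v$. ∎

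### B.2 One test

Consider a test with $g\in[0,1]$ in which (2) holds at every pair. Its iterates are slow by construction.

**Lemma B.2.** If $v_k(s)<0$, then $\tilde r(s,a)+\sigma_{s,a}(v_k)\le v_k(s)$ for all $a$. In all cases, $\sigma_{s,a}(v_k)\le v_k(s)+1/\xi$.

*Proof.* If $v_k(s)<0$, let $i<k$ be the last index with $v_{i+1}(s)<v_i(s)$. Then
$$v_k(s)=v_{i+1}(s)\ge Q_i(s,a)\ge\tilde r(s,a)+\sigma_{s,a}(v_i)\ge\tilde r(s,a)+\sigma_{s,a}(v_k).$$
The second claim follows from $\tilde r\ge-1/\xi$ in this case, and from $v_k\le0$ when $v_k(s)=0$. ∎

**Lemma B.3.** For all $k$, $(s,a)$ and $q\in\mathcal P^a_s$, we have $\beta\mathcal V_k(s,a)\le\beta\,q\Delta\Phi_k+1$.

*Proof.* Let $\ell\in\mathrm{ch}(k)$ and $D=v_{\ell^-}-v_\ell\in[0,u_\ell]^S$. The nominal variance of $D$ is at most $\mathsf P^a_s[(\Delta D)^2]$. By (9) and (8),
$$\frac{\mathrm{Var}_{\mathsf P^a_s}(D)}{u_\ell}\le\frac{2q[(\Delta D)^2]}{u_\ell}+2\kappa u_\ell\le q\Delta\Big(\frac{2D^2}{u_\ell}\Big)+4|q\Delta D|+2\kappa u_\ell.$$
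Sum over the chain. Since $v_0=0$ and each element of $\mathrm{ch}(k)$ has the form $2^j\lfloor k/2^j\rfloor$, the terms $4|q\Delta D|$ sum to at most $8\sum_{j<J}|q\Delta v_{2^j\lfloor k/2^j\rfloor}|$. Lemmas B.1 and B.2 now give
$$\mathcal V_k\le q\Delta\Phi_k+8J(4/\xi+20\kappa K)+2\kappa K\le q\Delta\Phi_k+1/\beta.\qquad∎$$

**Lemma B.4.** We have $\Psi_0=0$ and $\Psi_k\ge v_k+k/2-K/8$. If $\Psi_{k+1}(s)>\Psi_k(s)$, then
$$\Psi_{k+1}(s)\le\tilde r(s,a_k(s))+\sigma_{s,a_k(s)}(\Psi_k)+13. \tag{10}$$

*Proof.* The lower bound holds because $\Phi_k\ge0$ and $50\beta\cdot JK/2\le K/8$.

Next, $\mathrm{ch}(k+1)\subseteq\mathrm{ch}(k)\cup\{k+1\}$, so the first sum in $\Phi$ increases by at most $2u_{k+1}$. The index $2^j\lfloor k/2^j\rfloor$ changes only when $2^j\le u_{k+1}$, and then it increases by $2^j$. Since $\varphi$ is $3$-Lipschitz on $[-K,0]$, the second term of $\Phi$ increases by at most $48u_{k+1}$. Therefore
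$$\Psi_{k+1}-\Psi_k\le v_{k+1}-v_k+\tfrac12.$$
If $\Psi_{k+1}(s)>\Psi_k(s)$, it follows that $v_{k+1}(s)>v_k(s)-1$. The update rule then gives $v_{k+1}(s)\le Q_k(s,a)$ for $a=a_k(s)$. For any $q\in\mathcal P^a_s$, (2) and Lemma B.3 yield
$$\Psi_{k+1}(s)-\Psi_k(s)\le\tilde r(s,a)+q\Delta v_k+11+\beta\,q\Delta\Phi_k+1+\tfrac12\le\tilde r(s,a)+q\Delta\Psi_k+13.$$
Minimizing over $q$ proves (10). ∎

**Proposition B.5.**

1. If the test returns HIGH, then $g^*\le g$.
2. If it returns (LOW, $\pi$), then $g^\pi_{\mathcal P}\ge g-13\xi$.
3. If $K\ge4H/\xi$ and $g\notin(g^*,g^*+13\xi)$, it does not return UNDECIDED.

*Proof.* Part 1 follows from Lemma B.2 and Lemma 3.2 applied to $\xi v_{K-1}$.

For part 2, the final $W$ equals $\max_k\Psi_k$. It is positive, so $\pi(s)$ was assigned at every state. At the last assignment for $s$, we had $W(s)=\Psi_{k+1}(s)>\Psi_k(s)$. By (10) and $\Psi_k\le W$,
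$$W(s)\le\tilde r(s,\pi(s))+\sigma_{s,\pi(s)}(W)+13.$$
Apply Lemma 3.2 to $\xi W$.

For part 3, first suppose $g\le g^*$, and put $\underline h=(h-\max h)/\xi$. Then $v_0\ge\underline h$. If $v_k\ge\underline h$, Assumption 3.1 gives $\max_aQ_k(\cdot,a)\ge\underline h$, and hence $v_{k+1}\ge\underline h$. Thus $v_{K-1}\ge-K/4$, and Lemma B.4 gives $W\ge\Psi_{K-1}\ge K/8-1/2>0$.

Now suppose $g\ge g^*+13\xi$, and put $\bar h=(h-\min h)/\xi$. Then $\Psi_0\le\bar h$. Assume $\Psi_k\le\bar h$. At each state, either $\Psi$ does not increase, or (10) and Assumption 3.1 give $\Psi_{k+1}(s)\le\bar h(s)$. Thus $\Psi_{K-1}\le K/4$, and Lemma B.4 gives $v_{K-1}\le1/2-K/8<0$. ∎

### B.3 Proof of Theorem 4.2

With probability at least $1-\sum_i\delta/(2i^2)\ge1-\delta$, inequality (2) holds in every test. On this event, Proposition B.5 shows that $g^*\le g_+$ and $g^{\hat\pi}_{\mathcal P}\ge g_--13\xi$ throughout. At termination, the loss is at most $39\xi+13\xi=\varepsilon$.

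The two points tested in a round are more than $13\xi$ apart, so one lies outside $(g^*,g^*+13\xi)$. Hence $K$ is doubled only while $K<4H/\xi$, which gives $K\le8H/\xi=416H/\varepsilon$. Every other round shrinks the interval to at most $2/3$ of its length. This bounds the number of tests. The remaining claims follow from the definition of $\beta$. ∎

## C `R-TRACK` for KL and $\chi^2$ Uncertainty Sets

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. These constants do not depend on $C$ or $\theta$. Put $E_k=1+\sqrt{\beta\mathcal V_k}$. Note that $E_i\le E_k$ for $i\in\mathrm{ch}(k)$.

### C.1 Common estimates

Let $e_n(Y)$ be the expected absolute error of the mean of $n$ independent copies of $Y$. It is a seminorm in $Y$, and
$$e_n(Y)\le\min\{\mathrm{sd}(Y)/\sqrt n,\ 2\mathbb E|Y|\}. \tag{11}$$
By Markov's inequality, a group mean errs by more than $4e_n(Y)$ with probability at most $1/4$. Hoeffding's inequality then gives
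$$|\mathrm{med}_\ell[Y]-\mathbb EY|\le4e_{n_\ell}(Y) \tag{12}$$
with probability at least $1-e^{-B/8}$.

Each oracle estimates $\mathcal O(K^4)$ functions, and each function is determined before its batch is drawn. For a suitable $B=\Theta(\log(K/\delta'))$, a union bound shows that (12) holds for all of them with probability at least $1-\delta'$. We work on this event, so the rest of the argument is deterministic.

**Lemma C.1.** Let $\ell\in\mathrm{ch}(k)$, $i\in\{\ell,\ell^-\}$, $u=2u_\ell$ and $D_i=v_i-v_k$. Then
$$0\le D_i\le u\le K,\qquad\mathrm{Var}(D_i)\le u\mathcal V_k,\qquad u/n_\ell=2/m,\qquad\mathcal V_k\le K.$$

*Proof.* The vector $D_i$ is a sum of increments $v_{j^-}-v_j$ with $j\in\mathrm{ch}(k)$, whose lengths $u_j$ are distinct powers of two not exceeding $u_\ell$. These lengths sum to at most $u$. This gives the range, and Cauchy–Schwarz gives the variance bound. The third claim is the definition of $n_\ell$. Finally, $\mathcal V_k\le\sum_{j\in\mathrm{ch}(k)}u_j=k$. ∎

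**Lemma C.2.** Let $X\ge0$ and $D,D'\in[0,u]$ be random variables. Suppose $y(x,d,d')$ is $L_1$-Lipschitz in $x\ge0$ and, for each $x$, is $L_2x$-Lipschitz in each of $d,d'\in[0,u]$. Then
$$\mathrm{sd}\,y(X,D,D')\le L_1\,\mathrm{sd}X+L_2(\mathbb EX)(\mathrm{sd}D+\mathrm{sd}D').$$

*Proof.* Bound the $L^2$ distance to the constant $y(\mathbb EX,\mathbb ED,\mathbb ED')$, replacing $X$ by its mean first. ∎

**Lemma C.3.** Estimates satisfying (4) can be converted into outputs satisfying (2), at the cost of one more batch of sample pairs per step.

*Proof.* With $D=v_{\ell^-}-v_\ell$, let $Y_\ell=(D(s')-D(s''))^2/2$ for independent $s',s''\sim p$. Then $\mathbb EY_\ell=\mathrm{Var}D$ and $\mathbb EY_\ell^2\le u_\ell^2\mathrm{Var}(D)/2$. Set $\hat{\mathcal V}_k=\sum_{\ell\in\mathrm{ch}(k)}\mathrm{med}_\ell[Y_\ell]/u_\ell$. By (12), Cauchy–Schwarz and $m\ge8J$,
$$|\hat{\mathcal V}_k-\mathcal V_k|\le\sqrt{8J\mathcal V_k/m}\le(\mathcal V_k+1)/2.$$
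Thus $\mathcal V_k\le2\hat{\mathcal V}_k+1\le3\mathcal V_k+2$. The right side of (4) is at most $5+\beta\mathcal V_k/4$. Hence
$$U_k=\hat\sigma_k+5+\beta(2\hat{\mathcal V}_k+1)/4$$
satisfies (2). ∎

**Small radii.** Suppose $\rho\le K^{-2}$. For either ball, Pinsker's inequality gives $|\sigma(v_k)-\mathbb Ev_k|\le K\sqrt{\rho/2}\le1$. By (12), $|\hat\sigma_k-\mathbb Ev_k|\le4\sqrt{J\mathcal V_k/m}\le\sqrt{\beta\mathcal V_k}$. So (4) holds. From now on, $\rho>K^{-2}$.

**Maximizing an estimated objective.** Let $G$ be an objective with gap $\Gamma=\sup G-G$. Suppose a finite grid contains a point of gap at most $1$, and $|\hat G-G|\le\Gamma/2+E$ on that grid. Then
$$-E-\tfrac32\le\max\hat G-\sup G\le E. \tag{13}$$

### C.2 KL divergence balls

Fix $k\ge1$ and $v=v_k$. Define
$$Z(t)=\mathbb Ee^{-tv}\ge1,\quad G(t)=-\frac{\log Z(t)+\rho}{t},\quad\Gamma(t)=\sigma(v)-G(t),\quad w=\frac{e^{-tv}}{Z(t)}.$$
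On the support of $p$ we have $w\le1/p_\wedge$.

The quantity $-t^{-1}\log Z(t)$ lies in $[-K,0]$ and is nondecreasing in $1/t$. Rounding $1/t$ up to a multiple of $1/\rho$ therefore lowers $G$ by at most $1$. For $t<\rho/K$ we have $G(t)<-K\le G(\rho)+1$. So the grid contains a point of gap at most $1$.

**Lemma C.4.** For $0<t\le\rho$, we have $\mathrm{sd}(w)\le6L\sqrt{\bar\rho}\,(1+\Gamma(t))$.

*Proof.* Let $F(w)=w\log w-w+1\ge0$ and $I(t)=\mathbb EF(w)$. We use the standard inequality
$$w\log^2w\le(2+(\log w)_+)F(w).$$
For $w=e^{-x}\le1$ it reads $x^2\le2(e^x-1-x)$, and for $w=e^x\ge1$ it reads $(2+x)e^{-x}\ge2-x$.

Differentiation gives $G'(t)=(\rho-I(t))/t^2$. It also shows that $tI'(t)$ is the variance of $\log w$ under the distribution $wp$. Hence $tI'(t)\le\mathbb E[w\log^2w]\le LI(t)$, so $I\ge I(t)/e$ on $[te^{-1/L},t]$. If $I(t)>e\rho$, integrating $G'$ gives
$$\Gamma(t)\ge G(te^{-1/L})-G(t)\ge\frac{I(t)/e-\rho}{Lt}.$$
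Since $t\le\rho$, in all cases $I(t)\le e\rho(1+L\Gamma(t))$.

Finally, $F(w)\ge w-2$ gives $\|w\|_\infty\le2+I/p_\wedge$ on the support of $p$. Since $F''(w)=1/w$, we also have $(w-1)^2\le2\max\{1,w\}F(w)$. Thus $\mathrm{Var}(w)\le4I+2I^2/p_\wedge$, and the claim follows. ∎

**Proof of Theorem 5.1.** Fix a grid point $t$. In the notation of Lemma C.1,
$$e^{-tv_\ell}-e^{-tv_{\ell^-}}=tZ\,y(w,D_\ell,D_{\ell^-}),\qquad y(x,d,d')=x\,(e^{-td}-e^{-td'})/t.$$
Lemma C.2 applies with $L_1=u$ and $L_2=1$. With exact group means, (12) would therefore give $|\hat Z_k-Z|\le tZ\mathcal E$, where
$$\mathcal E=4J\Big(\mathrm{sd}(w)\sqrt{2K/m}+2\sqrt{2\mathcal V_k/m}\Big).$$
For large $C$, Lemma C.4 gives $\mathcal E\le(\Gamma+E_k)/8$. Using $\mathrm{Var}(w)\le1/p_\wedge$ and $\mathcal V_k\le K$ instead gives $t\mathcal E\le12J\rho\sqrt{2K/(p_\wedge m)}\le1/4$.

We next account for compression. In (5), the coefficients $\mu_{t_0,d}$ are nonnegative and sum to $1$. Also, $x_*\ge v_k(s')$ for some $s'$ in the support of $p$. Truncation thus changes a group mean by at most $2^{-d_0}e^{-tx_*}\le2^{-d_0}Z/p_\wedge$. The median is $1$-Lipschitz in the maximum norm, so the total change in $\hat Z_k$ is at most $Z/(8K^3)\le Z\min\{1,t\}/8$.

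It follows that $|\hat Z_k/Z-1|\le3/8$, and hence
$$|\hat G_k-G|\le2\mathcal E+\tfrac14\le\Gamma/2+E_k.$$
Now (13) gives (4), and Lemma C.3 gives (2).

The oracle uses $\mathcal O(BmJK)=\tilde{\mathcal O}(K/\beta+\bar\rho K^2)$ samples. It keeps data only for the current chain, which takes $\mathcal O(BJ^2d_0)$ numbers per pair. A group is processed from its histogram in $\mathcal O(S)$ workspace shared by all pairs. Theorem 4.2 with $\kappa\le4\rho$ completes the proof. ∎

### C.3 $\chi^2$ divergence balls

For $v\in\mathbb R^S$, define
$$R_v(\eta)=\sqrt{\mathbb E(\eta-v)_+^2+1/\rho},\quad G_v(\eta)=\eta-cR_v(\eta),\quad\tilde\sigma(v)=\max_\eta G_v(\eta),\quad\Gamma_v=\tilde\sigma(v)-G_v.$$
The function $R$ is jointly convex in $(\eta,v)$ and continuously differentiable in $\eta$. Consequently $\tilde\sigma$ is concave. It is also monotone and commutes with adding constants.

**Lemma C.5.** Fix $v$ and $\eta$. Write $X=(\eta-v)_+$, $R=R_v(\eta)$, $\Gamma=\Gamma_v(\eta)$ and $\varsigma=\sqrt{\mathrm{Var}X+1/\rho}\le R$.

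1. $\sigma(v)-1\le\tilde\sigma(v)\le\sigma(v)$.
2. $c\varsigma/R\le3\sqrt\rho\,(1+\Gamma)$.
3. If $0\le D\le u$, then $\Gamma_{v+D}(\eta)\le\Gamma+u$.
4. If moreover $R\ge2u$, then $\Gamma_{v+D}(\eta)\le2\Gamma+2c\,(\mathrm{sd}D+u\varsigma/R)^2/R$.

*Proof.* Since $(\eta+t-v)_+\le|X+t|$ for all real $t$,
$$\tilde\sigma(v)\ge\sup_t\Big\{\eta+t-c\sqrt{(\mathbb EX+t)^2+\varsigma^2}\Big\}=\eta-\mathbb EX-\sqrt\rho\,\varsigma. \tag{14}$$
By Cauchy–Schwarz, $\mathbb EX+\sqrt\rho\,\varsigma\le\mathbb EX+\sqrt\rho\,\mathrm{sd}X+1\le c\sqrt{\mathbb EX^2}+1$. Taking the supremum over $\eta$ and using (3) gives the lower bound in part 1. The upper bound is immediate.

For part 2 with $\rho\ge1$, use $\varsigma\le R$ and $c\le\sqrt{2\rho}$. For $\rho<1$, (14) gives
$$\Gamma\ge R-\mathbb EX-\sqrt\rho\,\varsigma\ge\varsigma^2/(2R)-\sqrt\rho\,\varsigma.$$
Since $1/\varsigma\le\sqrt\rho$, we get $\varsigma/R\le2\sqrt\rho(1+\Gamma)$. Now use $c\le\sqrt2$.

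Part 3 follows from $\tilde\sigma(v+D)\le\tilde\sigma(v)+u$ and $R_{v+D}\le R_v$.

For part 4, work in $L^2(p)\oplus\mathbb R$, where $\mathbf X=(X,\rho^{-1/2})$ has norm $R$. Write $(D,0)=t\mathbf X+\mathbf D$ with $\mathbf D\perp\mathbf X$. Then $|t|\le u/R\le1/2$. The distance from $(1,0)$ to the line spanned by $\mathbf X$ is $\varsigma/R$, so $\|\mathbf D\|\le\mathrm{sd}D+u\varsigma/R$. Moreover,
$$R_{v\pm D}(\eta)\le\|\mathbf X\mp(D,0)\|=\sqrt{(1\mp t)^2R^2+\|\mathbf D\|^2}\le(1\mp t)R+\|\mathbf D\|^2/R.$$
Add these two bounds and use the concavity of $\tilde\sigma$ to get $\Gamma_{v+D}(\eta)+\Gamma_{v-D}(\eta)\le2\Gamma+2c\|\mathbf D\|^2/R$. Since $\Gamma_{v-D}\ge0$, the claim follows. ∎

For $v\in[-K,0]^S$, the function $G_v$ increases on $(-\infty,-K]$. For $\eta>(K+1)/(c-1)$, we have $G_v(\eta)\le(1-c)\eta<-K-1\le\tilde\sigma(v)$. The integer part of a maximizer therefore belongs to $\mathcal N$. Its gap is at most $1$, because $G_v'\le1$.

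Write $R_i,G_i,\Gamma_i$ for the functions associated with $v_i$. We will prove by induction on $k\ge1$ that
$$|\hat G_k(\eta)-G_k(\eta)|\le\Gamma_k(\eta)/2+E_k\qquad\text{for all }\eta\in\mathcal N. \tag{15}$$

For fixed $\eta$, let $X_i=(\eta-v_i)_+$ and $b_i=X_i^2-\psi_i(\eta,v_i)$. The remainder $b_i$ is zero unless $\psi_i$ has the form (7). In that case $b_i=b(X_i)$, where
$$b(x)=x^2\big(1-\min\{1,(x-\eta+\tau)_+/\lambda\}\big).$$
Since $0\le\eta-\tau<\lambda$, this continuous function satisfies
$$0\le b(x)\le x^2\mathbf 1\{x<2\lambda\},\qquad|b'(x)|\le4\min\{x,2\lambda\}\ \text{ a.e.} \tag{16}$$

**Lemma C.6.** Suppose (15) holds at step $i$, and $\psi_i(\eta,\cdot)$ has the form (7). Let $\gamma=6\Gamma_i(\eta)+17E_i$. Then
$$\lambda\le\theta\,(cR_i(\eta)+\gamma),\qquad\mathbb Eb_i\le12\,\theta\gamma R_i(\eta)/c.$$

*Proof.* Put $\hat\Gamma=\hat\sigma_i-\hat G_i$. By (13) and (15),
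$$\Gamma_i/2-2E_i-\tfrac32\le\hat\Gamma\le\tfrac32\Gamma_i+2E_i\qquad\text{on }\mathcal N.$$
Take the least $j\ge0$ with $\hat\Gamma(\eta)\le2^j$, so that $2^j\le2\hat\Gamma(\eta)+1$. The two marks of level $j$ satisfy $z_-\le\eta-d$ and $z_+\ge\eta+d$. They also satisfy $\Gamma_i(z_\pm)\le6\Gamma_i(\eta)+12E_i+5\le\gamma$. By convexity,
$$0\le\Gamma_i\le\gamma\qquad\text{on }[\eta-d,\eta+d]. \tag{17}$$
In particular, $\gamma\ge\Gamma_i(\eta-d)\ge G_i(\eta)-(\eta-d)=d-cR_i(\eta)$. Since $\lambda\le\theta d$, this proves the first claim.

For the second, let $\eta'=\eta-2\lambda$. As $\theta\le1/4$, we have $\eta'\ge\eta-d/2$. Convexity and (17) give $\Gamma_i'(\eta)\le\gamma/d$ and $\Gamma_i'(\eta')\ge-2\gamma/d$. The convex function
$$\bar R(y)=\sqrt{\mathbb E[(y-v_i)^2\mathbf 1\{v_i\le\eta'\}]+1/\rho}$$
has the same value and derivative as $R_i$ at $\eta'$. Therefore
$$R_i(\eta)-\bar R(\eta)\le R_i(\eta)-R_i(\eta')-2\lambda R_i'(\eta')\le2\lambda\big(R_i'(\eta)-R_i'(\eta')\big)\le6\theta\gamma/c.$$
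By (16), $\mathbb Eb_i\le R_i(\eta)^2-\bar R(\eta)^2\le12\theta\gamma R_i(\eta)/c$. ∎

**Proposition C.7.** For sufficiently large $C$, (15) holds for all $k\ge1$.

*Proof.* Assume (15) at all earlier positive steps, and fix $\eta\in\mathcal N$. Use the notation $X,R,\Gamma,\varsigma$ of Lemma C.5 for $v=v_k$, and put $\Omega=\Gamma+E_k\ge1$. Fix $\ell\in\mathrm{ch}(k)$, and let
$$u=2u_\ell,\qquad n=n_\ell,\qquad\Xi=\sqrt{u\mathcal V_k}+u\varsigma/R.$$
We have $c^2\mathcal V_k\le\mathcal V_k+\rho K$. Together with Lemma C.1, Lemma C.5(2) and the choice of $m$, this gives
$$\frac{c\,\Xi}{\sqrt n}\le\sqrt{\frac{2(\mathcal V_k+\rho K)}m}+3(1+\Gamma)\sqrt{\frac{2\rho K}m}\lesssim\theta\Omega. \tag{18}$$

The function estimated at index $\ell$ in (6) is $X_\ell^2-X_{\ell^-}^2-b_\ell+b_{\ell^-}$, with $b_\ell$ omitted when $\ell=k$. We show that the main term and each remainder have $e_n\lesssim\theta\Omega R/c$.

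*The main term.* Since $D_i=v_i-v_k\ge0$, we have $X_i=(X-D_i)_+$. Apply Lemma C.2 to $(x-d)_+^2-(x-d')_+^2$, with $L_1=2u$ and $L_2=2$. This gives $\mathrm{sd}(X_\ell^2-X_{\ell^-}^2)\le4R\,\Xi$. The required bound follows from (11) and (18).

*The remainders.* Consider a nonzero $b_i$ that appears, so that $i\in\{\ell,\ell^-\}$ and $1\le i<k$. Lemma C.6 applies, with $R_i(\eta)\le R$ and $E_i\le E_k$. Lemma C.5(3) gives $\gamma\lesssim\Omega+u$.

*Case 1: $cR\le3u+\Omega$.* Lemma C.6 gives $\lambda\lesssim u+\theta\Omega$. Apply Lemma C.2 to $b((x-d)_+)$ and use (16):
$$\mathrm{sd}(b_i)\le8\lambda\varsigma+4R\sqrt{u\mathcal V_k}\lesssim R\,\Xi+\theta\Omega R.$$
Since $n\ge m\ge c^2$, (11) and (18) give the required bound.

*Case 2: $cR>3u+\Omega$.* Now Lemma C.6 gives $\lambda\lesssim cR$. Since $0\le b_i\le4\lambda^2$, (11) bounds $e_n(b_i)$ by $\min\{2\mu,2\lambda\sqrt{\mu/n}\}$ at $\mu=\mathbb Eb_i$. This function of $\mu$ is increasing and subadditive. Hence, for $\mu_1,\mu_2\ge0$,
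$$\mathbb Eb_i\lesssim\mu_1+\mu_2\quad\Longrightarrow\quad e_n(b_i)\lesssim\mu_1+\lambda\sqrt{\mu_2/n}.$$
We take $\mu_1=\theta\Omega R/c$ and choose $\mu_2$ according to the radius.

- If $\rho\le1$, then $c\le\sqrt2$ and $R>2u$. Lemma C.5(4) gives $\gamma\lesssim\Omega+\Xi^2/R$, so Lemma C.6 allows $\mu_2=\Xi^2$. By (18), $\lambda\sqrt{\mu_2/n}\lesssim R\,\Xi/\sqrt n\lesssim\theta\Omega R/c$.
- If $\rho>1$, the bound $\gamma\lesssim\Omega+u$ allows $\mu_2=uR/c$. The diameter of $\mathcal N$ is at most $4K$, so $\lambda^2\lesssim cRK$. Then $\lambda\sqrt{\mu_2/n}\lesssim R\sqrt{K/m}\le\theta R/\sqrt\rho\lesssim\theta\Omega R/c$.

*Summation.* The expectations in (6) telescope to $\mathbb EX^2$. By (12), $|\hat M_k(\eta)-\mathbb EX^2|\lesssim J\theta\Omega R/c$. Therefore
$$|\hat G_k(\eta)-G_k(\eta)|\le\frac cR\,|\hat M_k(\eta)-\mathbb EX^2|\lesssim J\theta\Omega=\Omega/C.$$
For large $C$, the left side is at most $\Omega/2$, which proves (15). ∎

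**Proof of Theorem 5.2.** By (15), (13) and Lemma C.5(1), $|\hat\sigma_k-\sigma(v_k)|\le E_k+5/2$. This implies (4), and Lemma C.3 gives (2). The oracle uses $\mathcal O(BmJK)=\tilde{\mathcal O}(K/\beta+\rho K^2)$ samples.

It remains to count memory. The values $|\hat G_k|$ are at most $c$ times a polynomial in $K$, so there are $\mathcal O(\log(cK))$ marks. Each mark has $\mathcal O(1/\theta)$ integers within distance $1/\theta$, and these use the weights $\mathbf 1\{x\le\eta\}$. There are $\mathcal O(J)$ possible values of $\lambda$. For each of them, $\tau$ is a multiple of $\lambda$ within distance $3\lambda/\theta$ of a mark. Thus $\psi_k$ uses $\mathcal O(J^2\log(cK))$ weights in all.

Keeping the current chain therefore takes $\mathcal O(BJ^3\log(cK))$ numbers per pair. A batch is held as $B$ histograms in $\mathcal O(BS)$ workspace shared by all pairs. Two passes over $\mathcal N$ find $\hat\sigma_k$ and the marks without storing $\hat G_k$. Theorem 4.2 with $\kappa\le4\rho$ completes the proof. ∎

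## D Proof of Theorem 5.3

Let $f(x)$ be the largest $z$ with $D(\mathrm{Ber}(z)\|\mathrm{Ber}(x))\le\rho$. Joint convexity of $D$ shows that $f$ is concave, and $f(0)=0$. Choose $x\le1/16$ and $\alpha\in(0,1]$, and put $x'=(1+\alpha)x$, $z=f(x)$ and $z'=f(x')\le2z$. We first show that
$$z\le1/H\ \text{ and }\ H(z'-z)\ge80\varepsilon\qquad\Longrightarrow\qquad N\ge\frac{SA}{640\,\alpha^2x}. \tag{19}$$

**Instances.** Let $n=S/2$. For $i\in\mathbb Z/n\mathbb Z$, there is a state $\mathsf g_i$ with reward $1$ and a state $\mathsf b_i$ with reward $0$. Each transition either stays put or exits, from $\mathsf g_i$ to $\mathsf b_i$ and from $\mathsf b_i$ to $\mathsf g_{i+1}$.

At $\mathsf g_i$, a hidden action $a_i$ has nominal exit probability $x$, and all other actions have $x'$. At $\mathsf b_i$, every action has nominal exit probability $y$. By continuity, we can choose $y$ so that the smallest exit probability in its ball is $1/H$. Assumption 3.1 holds with $g^*=1/(1+zH)$, $h(\mathsf g_i)=g^*H$ and $h(\mathsf b_i)=0$. The span is at most $H$.

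**Loss of a policy.** Let $\bar e=\frac1n\sum_i(1-\pi(a_i|\mathsf g_i))$. Take the kernel with the largest exit probabilities at the $\mathsf g_i$ and the smallest at the $\mathsf b_i$. The gain is $T/(T+H)$, where $T$ is the expected holding time at $\mathsf g_i$ averaged over $i$. Since $z'\le2z$,
$$T\le\frac1z-\frac{\bar e\,(z'-z)}{2z^2}.$$
The derivative of $T/(T+H)$ is at least $Hz^2/4$ on $[0,1/z]$. So the loss is at least $H(z'-z)\bar e/8$, and an $\varepsilon$-optimal policy has $\bar e\le1/10$.

**Information.** Draw the $a_i$ independently and uniformly. Then $\frac1n\sum_i\mathbb E\pi(a_i|\mathsf g_i)\ge0.81$. At most $n/20$ of the states $\mathsf g_i$ receive more than $20N/n$ samples. Hence there is an $i$ for which $\mathbb E\pi(a_i|\mathsf g_i)\ge3/4$ even if we halt the learner, with an arbitrary output, before it exceeds that number at $\mathsf g_i$.

For this halted learner, let $\mathbb P_a$ be the law given $a_i=a$. Let $\mathbb P_0$ be the law when all actions at $\mathsf g_i$ have exit probability $x'$. If $N_a$ counts the samples at $(\mathsf g_i,a)$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2\alpha^2x\,\mathbb E_0N_a$. By the inequalities of Pinsker and Jensen,
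$$\frac34\le\frac1A+\sqrt{\frac{20N\alpha^2x}{nA}}.$$
Since $A\ge2$, this proves (19).

**$\chi^2$ sets.** Take $x=1/(4(H+\rho H^2))$ and $\alpha=2560\varepsilon$. At both $x$ and $x'$, the function $f$ is given by $f(x)=x+\sqrt{\rho x(1-x)}$. Treating $\rho H\le1$ and $\rho H>1$ separately gives $1/(8H)\le z\le1/H$. Also,
$$\frac{x'(1-x')}{x(1-x)}\ge1+\frac{5\alpha}8\ge\Big(1+\frac\alpha4\Big)^2.$$
Thus $z'-z\ge\alpha z/4\ge80\varepsilon/H$, and (19) proves part 1.

**KL sets.** By Pinsker's inequality, $1/H\le y\le1/H+\sqrt{\rho/2}\le1/2$. For $x\in[p_\wedge,1/(4H)]$, all positive nominal probabilities in the instance are therefore at least $p_\wedge$.

The inequality $w\log w-w+1\ge w-2$ gives $f(x)\le\rho+2x$. Hence $f(x)\le1/H$ for $x\le1/(4H)$, and $f(x)\le1/2$ for $x\le1/(2H)$. On the latter range, implicit differentiation with $z=f(x)$ gives
$$f'(x)=\frac{z-x}{x(1-x)\Lambda_x},\qquad\Lambda_x=\log\frac{z(1-x)}{x(1-z)}=\int_x^z\frac{dt}{t(1-t)}.$$
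The integral form shows that $f'\ge1$. Applying (19) with $x=1/(4H)$ and $\alpha=320\varepsilon$ gives $N\gtrsim SAH/\varepsilon^2$.

Convexity of the divergence in $z$ gives $\rho\le(z-x)\Lambda_x$, and we have $\Lambda_x\le\log(1/x)$. So $f'\ge\rho/(2p_\wedge\log^2(1/p_\wedge))$ on $[p_\wedge,2p_\wedge]$. Applying (19) with $x=p_\wedge$ and $\alpha=160\varepsilon\log^2(1/p_\wedge)/(\rho H)$ gives
$$N\gtrsim\frac{SA\,\rho^2H^2}{p_\wedge\varepsilon^2\log^4(1/p_\wedge)}.$$
For small $c_0$, each choice of $\alpha$ above is at most $1$. Averaging the two KL bounds proves part 2. ∎
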